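\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\pa}{\operatorname{pa}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{A Flow Characterization of the Generalization Error of Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much a Hierarchical Federated Learning (HFL) algorithm can overfit when each uplink of the aggregation tree carries a limited number of bits. The loss is any bounded function, and the aggregation rules, the number of rounds and the downlink messages are unrestricted. For $N$ independent data points, and for every tree whose links carry at least order $\log^2N$ bits, the worst-case expected generalization error is the value of an explicit flow problem. The logarithmic factors do not depend on the depth. The main tool is a new product bound. Up to a logarithm and a term that vanishes as the number of similar clients grows, the error is at most the \emph{product} of the mutual information bounds for the messages and for the model, whereas data processing only gives their minimum. In particular, two bottlenecks that each allow an error of $N^{-1/3}$ can together force the rate $N^{-1/2}$. For hierarchically sampled data, we obtain matching upper and lower bounds on the contribution of each layer.
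\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients train a common model by exchanging short messages in place of their data \cite{mcmahan}. In the hierarchical version, these messages pass through a tree of aggregators before they reach the server.

Two structures govern generalization in such a system: (i) how the data is sampled and (ii) what the links can carry. Filatrella, Thobaben and Skoglund \cite{fts} modeled (i) by a sampling tree and bounded the generalization error layer by layer. They point out that their bound does not account for (ii), and they leave general trees for future work.

The standard way to account for (ii) is data processing. If some cut of the tree carries $\beta$ bits per data point, the error is $O(\sqrt\beta)$ \cite{xu}. This argument sees only the narrowest cut. We show that it can be loose by a polynomial factor, and that no argument based on a single cut is tight, because bottlenecks at different layers multiply.

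For example, take $N$ i.i.d.\ points on a regular tree. Suppose that each link at layer $l$ carries $b_l$ bits, so that the whole layer carries $\beta_l$ bits per data point, and let $\beta_*=\min_l\beta_l\le1$. We prove that the worst-case error is
\begin{equation}
\min\Bigl\{\sqrt{\beta_*},\ \min_l\Bigl(\sqrt{\beta_l\beta_*}+\sqrt{b_l/N}\Bigr)\Bigr\}
\end{equation}
up to logarithmic factors. Our main contributions are:
\begin{itemize}
\item A product bound that holds for every interactive protocol and every bounded loss (Theorem \ref{thm:product}).
\item A characterization of the worst-case error on arbitrary trees, with unequal budgets and any level of heterogeneity (Theorem \ref{thm:flow}).
\item Matching bounds for each layer under hierarchical sampling, and a bound under private aggregation.
\item A case study in which every single-cut bound is polynomially loose.
\end{itemize}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:prelim} defines the model. Section \ref{sec:main} states the results, and Section \ref{sec:case} contains the case study. All proofs are in the appendix.

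\section{Related work}
\label{sec:related}

\subsection{Generalization theory}

Bounds in terms of the mutual information between data and hypothesis go back to \cite{russo,xu}. They were refined to individual samples in \cite{bu}, to conditional mutual information (CMI) in \cite{steinke}, and to Wasserstein distances in \cite{rodriguez}. Remark \ref{rem:pointwise} explains why bounds that treat the data points one at a time cannot give our rates.

Our proof borrows ideas from other areas. We refine the protocol with the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{gpw}, and we use their potential argument. The refinement exposes random sets that are \emph{spread} in the sense of \cite{alwz,fknp}, and our repeated removal of a fraction of such a set is inspired by those works. The cancellation in an average of posteriors is familiar from soft covering \cite{cuff}. The new step splits a spread set into a sparse martingale, which the information in the model controls, and a diffuse martingale, which cancels across clients.

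\subsection{Federated Learning}

Mutual information bounds were applied to FL in \cite{yagli}. For $K$ clients with $m$ points and $b$ bits each, \cite{barnes} obtains the rate $K^{-1}\sqrt{b/m}$, but requires model averaging and a Bregman loss. For general bounded losses, the bounds of \cite{xu,yagli} give $\sqrt{b/m}$.

The participation and out-of-sample gaps of \cite{yuan} were bounded through CMI in \cite{wang}, and \cite{fts} extends this analysis to any depth. The number of rounds is studied in \cite{sefidgaran}, and streaming data in \cite{kavian}. These works do not determine the worst case allowed by a given network.

For the related problem of estimating a discrete distribution over a star network, \cite{acharya} gives nearly tight rates with several samples per user. Our lower bound uses a standard device from distributed estimation, which is to assign different parts of the domain to different groups of users.

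\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Logarithms are natural unless marked otherwise, and information is measured in nats. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log N$. All spaces are standard Borel. The loss is a measurable function $\ell:\mathcal W\times\mathcal Z\to[0,1]$, and we write $\ell_w=\ell(w,\cdot)$ and $Pf=\int f\,dP$.

\subsection{Hierarchical Federated Learning setup}

Let $\mathcal T$ be a finite rooted tree with $N$ leaves. Leaf $j$ is a data point $Z_j\in\mathcal Z$, which its parent observes. Every internal node $v$ other than the root has an integer budget $b_v\ge1$. We identify $v$ with the \emph{link} to its parent. For a set $A$ of leaves, $A_v$ denotes the part of $A$ below $v$.

\begin{definition}[Protocol]
All nodes share a random seed $R$, independent of the data. The root may repeatedly send a message of any length to an internal child and receive one bit in reply. Before replying, the child may query its own children in the same way, and so on. Node $v$ replies at most $b_v$ times in the whole run. At the end, the root outputs a hypothesis $W$.
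\end{definition}

This covers every multi-round algorithm in which $v$ uploads at most $b_v$ bits in total. Our lower bounds, but not our upper bounds, need the following condition.

\begin{assumption}
\label{ass:budget}
Every link has $b_v\ge8\omega^2$, where $\omega=\lceil\log_2(2N+1)\rceil$.
\end{assumption}

The tree is \emph{regular} if all leaves have depth $L$ and the branching factor and budget depend only on the layer. In that case layer $l$ has $N_l$ nodes, with budget $b_l$ for $1\le l<L$.

\subsection{Generalization Error}

Let $P_j$ be the marginal law of $Z_j$. The generalization error is
\begin{equation}
\gen=\frac1N\sum_{j}\gamma_j,\qquad \gamma_j=\E\bigl[P_j\ell_W-\ell_W(Z_j)\bigr].
\end{equation}
The data points are independent except when we discuss hierarchical sampling.

The \emph{heterogeneity} of a family $(P_j)$ is the least $\kappa$ such that $P_j\le\kappa Q$ for all $j$ and some probability measure $Q$. It equals $\int\max_jdP_j$, and its logarithm is the maximal leakage \cite{issa} from the index to the data point. It is $1$ for identical laws, and at most $k$ for a family with $k$ distinct laws.

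\begin{definition}
For $\kappa\ge1$, $G_\kappa(\mathcal T)$ is the supremum of $|\gen|$ over all spaces, losses and protocols on $\mathcal T$, and all independent data of heterogeneity at most $\kappa$.
\end{definition}

\section{Main results}
\label{sec:main}

We begin with the product bound and use it to characterize $G_\kappa(\mathcal T)$. We then turn to hierarchical sampling and privacy.

\subsection{Product bound}

In a \emph{blackboard protocol}, $K$ parties hold disjoint parts of the dataset $Z$ and write bits on a common board. The board and the seed $R$ determine who writes next. The bit written also depends on the writer's data. The hypothesis $W$ is drawn from a kernel that depends on the final board and on $R$.

\begin{theorem}
\label{thm:product}
Let the data be independent with heterogeneity at most $\kappa$. Suppose that party $i$ holds $m_i$ points, with $1\le m_i\le m$, and writes at most $b_i$ bits. Then, with $D=I(W;Z\mid R)$,
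\begin{equation}
\label{eq:product}
|\gen|\le\frac{64}{N}\sqrt{\log(em)\sum_{i=1}^Kb_i\,(\kappa m_i+D)} .
\end{equation}
In particular, if $m_i=m$ and $b_i=b$ for all $i$, then
\begin{equation}
\label{eq:productsym}
|\gen|\le64\sqrt{\log(em)}\,\sqrt{\frac bm}\,\sqrt{\frac DN+\frac\kappa K}.
\end{equation}
\end{theorem}

Each of $\sqrt{b/m}$ and $\sqrt{D/N}$ is by itself a generalization bound \cite{xu}. By \eqref{eq:productsym}, so is their product, up to the logarithm, as soon as $\kappa/K\le D/N$.

The reason is that $b$ bits amount to exposing $O(b)$ data points and mildly tilting the law of the others. The tilts of different parties cancel. The exposed points act as a dataset of size $O(Kb)$, on which a model with $D$ nats can gain only about $\sqrt{DKb}$. The difficulty is that the parties choose which points to expose after seeing them, so those points are far from independent.

\begin{remark}
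\label{rem:log}
The factor $\sqrt{\log(em)}$ in \eqref{eq:product} cannot be replaced by $o(\sqrt{\log m}/\log\log m)$.
\end{remark}

\subsection{Flow characterization}

\begin{definition}
\label{def:gamma}
Let $A$ be a set of leaves and $0\le r\le p\le1$. The triple $(A,p,r)$ is \emph{admissible} if every link $v$ satisfies at least one of the conditions
\begin{align}
&p|A_v|\le b_v, \tag{F}\label{eq:F}\\
&r|A_v|\le b_v\quad\text{and}\quad pr|A|\le\kappa b_v. \tag{S}\label{eq:S}
\end{align}
Let $\Gamma_\kappa(\mathcal T)$ be the maximum of $|A|\sqrt{pr}$ over admissible triples.
\end{definition}

A triple describes a classifier that takes a majority vote on each of $r|A|$ feature values, using $p|A|$ labeled points in total. A link satisfying \eqref{eq:F} can forward its share of these points. A link satisfying \eqref{eq:S} can carry its share of the label sums.

For fixed $p\ge r>0$ and $n$, finding an admissible set of size $n$ is a maximum flow problem. Each leaf supplies one unit. Link $v$ has capacity $\lfloor b_v/r\rfloor$ if $\kappa b_v\ge prn$, and $\lfloor b_v/p\rfloor$ otherwise. Rounding $p,r,n$ down to powers of two loses at most a factor of $4$, so $\Gamma_\kappa$ is easy to approximate.

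\begin{theorem}
\label{thm:flow}
For every tree and every $\kappa\ge1$,
\begin{equation}
G_\kappa(\mathcal T)\le C\log^{5/2}(eN)\,\frac{\Gamma_\kappa(\mathcal T)}N .
\end{equation}
Under Assumption \ref{ass:budget}, there are independent data of heterogeneity at most $\kappa$ and a single-round protocol for binary classification with the zero-one loss such that
\begin{equation}
\gen\ge\frac{c}{\log(eN)}\,\frac{\Gamma_\kappa(\mathcal T)}N .
\end{equation}
\end{theorem}

Theorem \ref{thm:flow} is the central result of the paper. It implies that, for fixed uplink budgets, additional rounds and unlimited feedback increase the worst-case error by at most logarithmic factors. For regular trees there is a closed form.

\begin{corollary}
\label{cor:regular}
Let $\mathcal T$ be regular. Put $\beta_l=N_lb_l/N$ and $\beta_*=\min\{1,\beta_1,\dots,\beta_{L-1}\}$, and define $g_\kappa(\mathcal T)>0$ by
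\begin{equation}
\label{eq:g}
g_\kappa(\mathcal T)^2=\min\Bigl\{\beta_*,\ \min_{1\le l<L}\beta_l\Bigl(\beta_*+\frac\kappa{N_l}\Bigr)\Bigr\}.
\end{equation}
Then $G_\kappa\le64\sqrt{\log(eN)}\,g_\kappa$. Under Assumption \ref{ass:budget}, also $G_\kappa\ge c\,g_\kappa/\log(eN)$.
\end{corollary}

Thus at most two layers of a regular tree determine the rate, whatever its depth. The data processing rate $\sqrt{\beta_*}$ is recovered when $\kappa\ge N_{L-1}$, which allows the clients to have disjoint supports.

\begin{remark}
\label{rem:pointwise}
Let $\delta_j$ be the total variation distance between $P_{W,Z_j}$ and $P_W\otimes P_j$. For i.i.d.\ data, the individual-sample mutual information and CMI bounds, and the bound of \cite{fts} with the discrete metric, are all at least $N^{-1}\sum_j\delta_j$. Under Assumption \ref{ass:budget}, this average can be $\tilde\Omega(\sqrt{\beta_*})$. Indeed, take the extremal instance for $\kappa=N$, in which $\delta_j\ge|\gamma_j|$, and let the clients generate its data from i.i.d.\ uniform points. This can only increase $\delta_j$. These bounds therefore miss \eqref{eq:g} even when evaluated exactly.
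\end{remark}

\subsection{Hierarchical sampling}

We now sample the data on a regular tree as in \cite{fts}. Each node $v$ has a variable $\mu_v$, which is deterministic at the root and is the data point at a leaf. Given the earlier layers, the variables of a layer are independent, and $\mu_v$ is drawn from a kernel that depends on $\mu_{\pa(v)}$ and possibly on the position of $v$. Here $\pa(v)$ is the parent of $v$. Let $\nu_v$ be the conditional law, given $\mu_v$, of a uniformly chosen data point below $v$.

\begin{assumption}
\label{ass:layers}
For each layer $l$, there is a constant $\tau$ with $0\le\tau\le\tau_l\le1$ such that its nodes satisfy
\begin{equation}
\nu_v=(1-\tau)\alpha_v+\tau\nu_v' .
\end{equation}
The law $\alpha_v$ is determined by $\mu_{\pa(v)}$, and the law $\nu'_v$ by $(\mu_{\pa(v)},\mu_v)$. The laws $\E[\nu'_v\mid\mu_{\pa(v)}]$ of the layer have expected heterogeneity at most $\kappa_l$.
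\end{assumption}

The parameter $\tau_l$ bounds the share of a node's distribution that is new at layer $l$. The assumption always holds with $\tau_l=1$ and $\kappa_l=N_l$, and a deterministic layer has $\tau_l=0$. Let $\mathcal T_l$ be the tree cut at depth $l$, with the nodes of layer $l$ as its leaves.

\begin{corollary}
\label{cor:hier}
Under Assumption \ref{ass:layers}, every protocol satisfies
\begin{equation}
\label{eq:hier}
|\gen|\le64\sqrt{\log(eN)}\sum_{l=1}^L\tau_l\,g_{\kappa_l}(\mathcal T_l).
\end{equation}
Conversely, suppose that Assumption \ref{ass:budget} holds and $\tau_l\ge N_l/N$. Then some protocol, loss and position-dependent sampling law satisfying Assumption \ref{ass:layers} have $\gen\ge c\,\tau_l\,g_{\kappa_l}(\mathcal T_l)/\log(eN)$.
\end{corollary}

The term $l=L$ in \eqref{eq:hier} bounds the out-of-sample gap, and the other terms bound the participation gaps of the upper layers.

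\subsection{Privacy Bound}

The information $D$ in Theorem \ref{thm:product} can also be limited by differential privacy.

\begin{corollary}
\label{cor:privacy}
In the setting of \eqref{eq:productsym}, suppose that there is a single round. Suppose also that, for each value of $R$, the aggregation rule is $\epsilon$-differentially private with respect to a change of one client's message, with $\epsilon\le1$. Then
\begin{equation}
|\gen|\le C\sqrt{\log(em)}\Bigl(\frac{\epsilon\sqrt b}{m}+\sqrt{\frac{\kappa b}N}\Bigr).
\end{equation}
\end{corollary}

Through \cite{xu}, privacy alone gives the rate $\epsilon/\sqrt m$ and the bit constraint alone gives $\sqrt{b/m}$. The first term is their product.

\section{Gateway network}
\label{sec:case}

Consider $N^{2/3}$ clients with $N^{1/3}$ i.i.d.\ points each. Every client sends $b_2$ bits to one gateway, and the gateway sends $b_1$ bits to the server. Equivalently, $b_1$ is the size of the released model. Corollary \ref{cor:regular}, with $L=3$ and $N_1=1$, gives the following rates.

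\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Bottleneck & $b_1$ & $b_2$ & $G_1$\\
\hline
Gateway only & $N^{1/3}$ & $N$ & $\tilde\Theta(N^{-1/3})$\\
Clients only & $N$ & $8\omega^2$ & $\tilde\Theta(N^{-1/3})$\\
Both & $N^{1/3}$ & $8\omega^2$ & $\tilde\Theta(N^{-1/2})$\\
\hline
\end{tabular}
\end{center}

By the first two rows, no bound that uses only one of the two constraints can beat $N^{-1/3}$ by more than logarithms. With both constraints, a model of $N^{1/3}$ bits generalizes about as well as a choice between two fixed hypotheses.

The last row survives Gaussian hierarchical sampling. In the Gaussian Location Model of \cite{fts}, layer $l$ draws $\mu_v\sim\mathcal N(\mu_{\pa(v)},\sigma_l^2)$. Assumption \ref{ass:layers} then holds with $\tau_l=1$ and
\begin{equation}
\label{eq:glm}
\kappa_l=1+2\sqrt{\frac{\sum_{k<l}\sigma_k^2}{\sum_{k\ge l}\sigma_k^2}\,\log N_{l-1}} ,
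\end{equation}
where $N_0=1$. For fixed positive variances, the out-of-sample gap is therefore still $\tilde O(N^{-1/2})$, for every bounded loss and every protocol.

\section{Discussion}

We have characterized the worst-case generalization error of a tree network in terms of its link budgets. The answer is not a function of the minimum cut, and a single round of majority votes nearly attains it.

The characterization is in expectation and up to logarithmic factors, and we do not expect the exponent $5/2$ to be optimal. Under hierarchical sampling, the upper bound is a sum over layers and the lower bound is a maximum, which leaves a further factor of at most $L$. Structured losses can generalize better than the worst case \cite{barnes}. Lower bounds for budgets below Assumption \ref{ass:budget}, tail bounds and networks with cycles are left open.

\newpage
\onecolumn
\appendices

\section{Extra preliminaries}

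\subsection{Standard inequalities}

We use the Donsker--Varadhan inequality in the following form. If $\E e^{\phi(w,Z)}\le1$ for every fixed $w$, then $\E\phi(W,Z)\le I(W;Z)$. Together with Hoeffding's lemma, it gives the bound of \cite{xu}: for $n$ independent points,
\begin{equation}
\label{eq:xr}
\Bigl|\sum_{j=1}^n\gamma_j\Bigr|\le\sqrt{nI(W;Z)/2}.
\end{equation}
A binomial variable $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\,\E X$ \cite{mu}. Finally, for $X\ge0$, H\"older's inequality gives $\E X\le(\E\sqrt X)^{2/3}(\E X^2)^{1/3}$. Hence
\begin{equation}
\label{eq:holder}
\E X^2\le3(\E X)^2\quad\Longrightarrow\quad\E\sqrt X\ge\sqrt{\E X/3}.
\end{equation}

\subsection{Density-restoring partition}

Let $\mathcal Z$ be finite, and discard values of probability zero. For an index set $F$, put $P_F=\bigotimes_{j\in F}P_j$. The \emph{deficiency} of a nonempty set $X\subseteq\mathcal Z^F$ is $\log(1/P_F(X))$, which equals $D_{KL}(P_F(\cdot\mid X)\|P_F)$. We call $X$ \emph{dense} if
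\[
P_F(Z_J=z_J\mid X)\le e^{|J|}P_J(z_J)\qquad\text{for all }J\subseteq F\text{ and all }z_J .
\]
The next lemma adapts \cite[Lemma 5]{gpw} to product measures.

\begin{lemma}
\label{lem:dense}
Every nonempty $X\subseteq\mathcal Z^F$ has a partition into parts $X^k$, where $X^k$ is constant on a set $J_k$ of coordinates and is dense as a subset of $\mathcal Z^{F\setminus J_k}$. If $k$ is drawn with probability $P_F(X^k\mid X)$, then the expectation of $|J_k|$ plus the deficiency of that subset is at most $1$ plus the deficiency of $X$.
\end{lemma}

\begin{proof}
Let $X^{\ge k}$ be what remains of $X$ after $k-1$ parts have been removed. While it is nonempty, choose an inclusion-maximal $J=J_k$ for which some $z_J$ satisfies $P_F(Z_J=z_J\mid X^{\ge k})\ge e^{|J|}P_J(z_J)$. The empty set always qualifies. Put $X^k=X^{\ge k}\cap\{Z_J=z_J\}$. If density of $X^k$ failed on some $J'\subseteq F\setminus J$, then $J\cup J'$ would qualify, contrary to maximality. The deficiency of $X^k$ on $F\setminus J$ is
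\[
\log\frac{P_J(z_J)}{P_F(X^k)}\le\log\frac1{P_F(X)}+\log\frac1{P_F(X^{\ge k}\mid X)}-|J| .
\]
The expectation of the middle term is at most $\int_0^1\log(1/u)\,du=1$.
\end{proof}

\section{Proofs of the main results}

\subsection{The product bound}

\begin{proof}[Proof of Theorem \ref{thm:product}]
\textbf{Reductions.} The right side of \eqref{eq:product} is concave in $D$, so we may condition on $R$. The protocol is then a finite binary tree of measurable tests, and its transcript $\Pi$ is a function of $Z$.

We may also take $\mathcal Z$ finite. Given $\delta>0$, approximate each test by a finite union of measurable rectangles. This gives a finite partition of $\mathcal Z$ and a protocol with the same tree that reads only the cells, and whose transcript differs from $\Pi$ with probability at most $\delta$. Refine the partition so that the finitely many functions $z\mapsto\E[\ell(W,z)\mid\Pi]$ vary by at most $\delta$ on each cell, and evaluate the loss at a representative of each cell. This changes $\gen$ by $O(\delta)$ and preserves $P_j\le\kappa Q$. The quantity $I(W;Z)=I(W;\Pi)$ is continuous in the law of the finite variable $\Pi$, so we can let $\delta\to0$.

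Let $\Omega=\{(j,z):P_j(z)>0\}$ and $\pi(j,z)=P_j(z)$. Let $\Omega_i$ consist of the pairs whose index $j$ belongs to party $i$. We identify subsets of $\Omega$ with their indicator vectors, and write $\langle h,\ell_w\rangle=\sum_{(j,z)}h(j,z)\ell(w,z)$. Put
\[
c_i=\kappa m_i+D\ge1,\qquad V=\sum_ib_ic_i .
\]
We must show that $N|\gen|\le64\sqrt{V\log(em)}$.

\textbf{Step 1: exposing points.} For the analysis, we let the parties announce more than their bits. At all times, each party has some \emph{exposed} coordinates, whose values are public, and its other, \emph{free} coordinates are known to lie in a dense set $X$. Initially all coordinates are free and $X$ is the whole space. When the party writes a bit, its set shrinks. It then applies Lemma \ref{lem:dense} to the new set and announces the part that contains its data. The coordinates $J_k$ of that part become exposed.

Let $\F_t$ be generated by everything announced in the first $t$ steps. The writer $i_t$ at step $t$ is $\F_{t-1}$-measurable. We pad the run to $T=\sum_ib_i$ steps with idle steps, which are omitted from all sums. Each atom of $\F_t$ is a product of sets, one for each party. Given $\F_t$, the parties are therefore independent, and the free coordinates $F$ of a party have law $P_F(\cdot\mid X)$.

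Let $\xi_t\subseteq\Omega_{i_t}$ be the set of pairs $(j,Z_j)$ exposed at step $t$. The event $S\subseteq\xi_t$ requires $S$ to be an assignment of previously free coordinates that agrees with the data. Density thus gives the spread property
\begin{equation}
\label{eq:spread}
\Pr(S\subseteq\xi_t\mid\F_{t-1})\le\prod_{x\in S}e\,\pi(x)\qquad\text{for all }S\subseteq\Omega .
\end{equation}
Let $\Phi_i$ be the number of exposed coordinates of party $i$ plus its deficiency, at the end of the run. This sum starts at zero. In conditional expectation, writing a bit raises it by at most $\log2$, and announcing a part raises it by at most $1$. Therefore
\begin{equation}
\label{eq:potential}
\E\Phi_i\le2b_i .
\end{equation}

Define $u_t(j,z)=\Pr(Z_j=z\mid\F_t)$ if $j$ is free after step $t$, and $u_t(j,z)=0$ otherwise. Then $u_0=\pi$ and $0\le u_t\le e\pi$. The vector $u_t+\sum_{t'\le t}\xi_{t'}$ lists all posterior marginals, so it is a martingale. Put
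\[
a_t=\E[\xi_t\mid\F_{t-1}],\qquad U=\sum_t(u_t-u_{t-1}+a_t)=u_T-\pi+\sum_ta_t .
\]
For a sequence $\eta$ of $\F_t$-measurable sets $\eta_t\subseteq\xi_t$, define
\[
\Psi(\eta)=\E\Bigl\langle\sum_t\bigl(\eta_t-\E[\eta_t\mid\F_{t-1}]\bigr),\ell_W\Bigr\rangle,\qquad s(\eta)=\E\sum_tc_{i_t}|\eta_t| .
\]
The functionals $\Psi$ and $s$ are additive over disjoint unions. They satisfy $|\Psi(\eta)|\le s(\eta)\le s(\xi)\le2V$, the last inequality by \eqref{eq:potential}. Since $W$ and $Z$ are independent given $\F_T$,
\begin{equation}
\label{eq:split}
-N\gen=\E\Bigl\langle u_T+\sum_t\xi_t-\pi,\ell_W\Bigr\rangle=\E\langle U,\ell_W\rangle+\Psi(\xi).
\end{equation}

\textbf{Step 2: cancellation across parties.} Let $h_t:\Omega\to\mathbb R$ be martingale differences for $(\F_t)$, with $h_t$ supported on $\Omega_{i_t}$, and let $H=\sum_th_t$. We claim that
\begin{equation}
\label{eq:l2}
\bigl|\E\langle H,\ell_W\rangle\bigr|^2\le\sum_i\kappa m_i\sum_{x\in\Omega_i}\frac{\E[H(x)^2]}{\pi(x)} .
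\end{equation}
Put $H_i(z)=\sum_{j:(j,z)\in\Omega_i}H(j,z)$. Increments at different times are orthogonal, and only one party moves at each time. Hence $\E[H_i(z)H_{i'}(z)]=0$ for $i\ne i'$. Since $|\ell|\le1$, the Cauchy--Schwarz inequality gives
\[
\bigl|\E\langle H,\ell_W\rangle\bigr|^2\le\E\sum_{z:Q(z)>0}\frac{(\sum_iH_i(z))^2}{Q(z)}=\sum_i\sum_{z:Q(z)>0}\frac{\E[H_i(z)^2]}{Q(z)} .
\]
With sums over the indices $j$ of party $i$, we have $\sum_jP_j(z)\le\kappa m_iQ(z)$. Another application of Cauchy--Schwarz gives $H_i(z)^2\le\kappa m_iQ(z)\sum_jH(j,z)^2/P_j(z)$, which proves \eqref{eq:l2}.

\textbf{Step 3: the free points.} The increments of $U$ satisfy the hypotheses of Step 2. We bound the two parts of $U$ separately.

In $\sum_{x\in\Omega_i}(u_T(x)-\pi(x))^2/\pi(x)$, an exposed coordinate contributes $1$. A free coordinate $j$ contributes at most $2e\,D_{KL}(u_T(j,\cdot)\|P_j)$, because $(y-1)^2\le2e(y\log y-y+1)$ on $[0,e]$. Relative entropy with respect to a product measure is superadditive, so these divergences add up to at most the deficiency. The whole sum is thus at most $2e\Phi_i$.

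Next, let $a=\sum_ta_t$. A pair is exposed at most once, so $\E[\sum_{t'\ge t}a_{t'}(x)\mid\F_{t-1}]\le u_{t-1}(x)\le e\pi(x)$. Therefore
\[
\E[a(x)^2]\le2\,\E\sum_ta_t(x)\sum_{t'\ge t}a_{t'}(x)\le2e\,\pi(x)\,\E a(x),
\]
and $\sum_{x\in\Omega_i}\E a(x)\le\E\Phi_i$. With \eqref{eq:potential}, the two estimates give $\sum_{x\in\Omega_i}\E[U(x)^2]/\pi(x)\le16e\,b_i$. By \eqref{eq:l2},
\begin{equation}
\label{eq:free}
|\E\langle U,\ell_W\rangle|\le\sqrt{16eV}\le7\sqrt V .
\end{equation}

\textbf{Step 4: exposed points that are hard to predict.} Fix a total order on $\Omega$ and a sequence $\eta$ as above with $s(\eta)>0$. Reveal $\eta_t$ one element of $\Omega$ at a time, and let
\[
\lambda_t(x)=\Pr\bigl(x\in\eta_t\bigm|\F_{t-1},\ \eta_t\cap\{y:y<x\}\bigr).
\]
Call $x$ \emph{good} at time $t$ if $\lambda_t(x)\le e^3\pi(x)$. Let $\eta'_t$ be the set of good elements of $\eta_t$, and let $\eta''_t=\eta_t\setminus\eta'_t$. Let $\lambda'_t$ equal $\lambda_t$ on good elements and zero elsewhere. All these objects are $\F_t$-measurable. Whether $x$ is good is known before $x$ is revealed, so $\E[\eta'_t\mid\F_{t-1}]=\E[\lambda'_t\mid\F_{t-1}]$. Hence
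\[
\Psi(\eta')=\E\langle M,\ell_W\rangle+\E\langle H,\ell_W\rangle,\qquad M=\sum_t(\eta'_t-\lambda'_t),\qquad H=\sum_t\bigl(\lambda'_t-\E[\lambda'_t\mid\F_{t-1}]\bigr).
\]
We have $\E[H(x)^2]\le\sum_t\E[\lambda'_t(x)^2]\le e^3\pi(x)\sum_t\E\eta'_t(x)$. So \eqref{eq:l2} gives $|\E\langle H,\ell_W\rangle|\le\sqrt{e^3s(\eta')}$.

For $M$, let $B=\sum_{t,x}\lambda'_t(x)$, so that $\E B=\E\sum_t|\eta'_t|$. A Bernoulli variable $Y$ with mean $\lambda$ satisfies $\E e^{y(Y-\lambda)}\le e^{\lambda(e^y-1-y)}\le e^{\lambda y^2}$ for $|y|\le1$. We apply this conditionally to each pair $(t,x)$, in lexicographic order. For fixed $w$ and $|\theta|\le1$, this yields
\[
\E\exp\bigl(\theta\langle M,\ell_w\rangle-\theta^2B\bigr)\le1 .
\]
Both $M$ and $B$ are functions of $Z$, so the Donsker--Varadhan inequality gives $\theta\,\E\langle M,\ell_W\rangle\le D+\theta^2\E B$. If $D\le\E B$, optimizing over $\theta$ gives $|\E\langle M,\ell_W\rangle|\le2\sqrt{D\,\E B}$. If $D>\E B$, the same bound follows from $|\E\langle M,\ell_W\rangle|\le\E B$. Since $D\,\E B\le s(\eta')$ and $2+e^{3/2}<7$, we obtain
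\begin{equation}
\label{eq:good}
|\Psi(\eta')|\le7\sqrt{s(\eta')} .
\end{equation}

\textbf{Step 5: many exposed points are good.} Given $\F_{t-1}$, the probability of the realized set $\eta_t$ is
\[
\prod_{x\in\eta_t}\lambda_t(x)\prod_{x\notin\eta_t}(1-\lambda_t(x))\le\prod_{x\in\eta_t}e\,\pi(x),
\]
where the inequality follows from \eqref{eq:spread} and $\eta_t\subseteq\xi_t$. Write $\E_t$ for expectation given $\F_{t-1}$. Taking logarithms and expectations, with sums over $x\in\Omega_{i_t}$, we get
\[
\E_t\sum_x\lambda_t(x)\log\frac{\lambda_t(x)}{e\pi(x)}\le\E_t\sum_x(1-\lambda_t(x))\log\frac1{1-\lambda_t(x)}\le\E_t\sum_x\lambda_t(x).
\]
That is, $\E_t\sum_x\lambda_t(x)\log\bigl(\lambda_t(x)/(e^2\pi(x))\bigr)\le0$. If $x$ is not good, this logarithm exceeds $1$. If $x$ is good, we use
\[
\lambda\log(e^2\pi/\lambda)\le(\Lambda+1)\lambda+e^{-\Lambda}\pi ,
\]
which holds for every $\Lambda$ by $\log y\le y-1$ with $y=e^{-\Lambda}\pi/\lambda$. It follows that
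\[
\E_t|\eta''_t|\le(\Lambda+1)\E_t|\eta'_t|+e^{-\Lambda}m .
\]
Multiply by $c_{i_t}$ and sum over $t$, using $\sum_tc_{i_t}\le V$. This gives $s(\eta)\le(\Lambda+2)s(\eta')+e^{-\Lambda}mV$. With $\Lambda=\log(2mV/s(\eta))\ge0$, we obtain
\begin{equation}
\label{eq:progress}
s(\eta')\ge\varphi(s(\eta))^{-2},\qquad\varphi(y)=\sqrt{\frac{2\bigl(2+\log(2mV/y)\bigr)}{y}} .
\end{equation}

\textbf{Step 6: iteration.} The function $\varphi$ is decreasing on $(0,2V]$. By \eqref{eq:good} and \eqref{eq:progress},
\[
|\Psi(\eta')|\le7s(\eta')\,\varphi(s(\eta))\le7\int_{s(\eta'')}^{s(\eta)}\varphi(y)\,dy .
\]
Start from $\eta=\xi$ and repeatedly replace $\eta$ by $\eta''$, computing the probabilities $\lambda_t$ afresh each time. By \eqref{eq:progress}, $s(\eta)$ reaches zero or tends to zero, and hence so does $\Psi(\eta)$. Summing and substituting $y=2Vu^2$ gives
\[
|\Psi(\xi)|\le7\int_0^{2V}\varphi(y)\,dy=28\sqrt V\int_0^1\sqrt{2+\log m+2\log(1/u)}\,du\le28\sqrt{V(4+\log m)},
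\]
by Jensen's inequality. The last expression is at most $56\sqrt{V\log(em)}$. Together with \eqref{eq:split} and \eqref{eq:free}, this proves the theorem.
\end{proof}

\subsection{The flow characterization}

Write $\gamma(A)=\sum_{j\in A}\gamma_j$. A \emph{cut for $A$} is a set $\mathcal C$ of links, none below another, such that every leaf of $A$ is below one of them. Put $b(\mathcal C)=\sum_{v\in\mathcal C}b_v$.

\begin{lemma}
\label{lem:cuts}
If $\mathcal C$ and $\mathcal C'$ are cuts for $A$, then
\begin{align}
|\gamma(A)|&\le\sqrt{|A|\,b(\mathcal C')},\label{eq:onecut}\\
|\gamma(A)|&\le64\sqrt{\log(eN)}\,\Bigl(\kappa\sum_{v\in\mathcal C}|A_v|b_v+b(\mathcal C)\,b(\mathcal C')\Bigr)^{1/2}.\label{eq:twocuts}
\end{align}
\end{lemma}

\begin{proof}
Condition on $R$ and on all data outside $A$, which does not change the law of $Z_A$. The rest of the tree learns about $Z_A$ only through the replies of the nodes in $\mathcal C$. Earlier replies therefore determine which of these nodes is queried next and which message it receives. So the replies form a blackboard protocol, in which $v$ holds $A_v$ and writes at most $b_v$ bits, and they determine $W$. Nodes with $A_v=\emptyset$ can be dropped. By the same argument for $\mathcal C'$, the output takes at most $2^{b(\mathcal C')}$ values, so $I(W;Z_A)\le b(\mathcal C')$. Apply \eqref{eq:xr} and Theorem \ref{thm:product}, and average over the conditioning.
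\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:flow}]
Write $\Gamma=\Gamma_\kappa(\mathcal T)$ and $J=\lfloor\log_2N\rfloor+1$. A single leaf with $p=r=1$ is admissible, so $\Gamma\ge1$. We show that every nonempty set $A$ of leaves has a subset $A^*$ with
\begin{equation}
\label{eq:half}
|A^*|\ge|A|/2,\qquad|\gamma(A^*)|\le CJ\sqrt{\log(eN)}\,\Gamma .
\end{equation}
Removing such a subset at most $J$ times exhausts the leaves and proves the bound.

Let $n=\lceil|A|/(2J)\rceil$ and $\theta=2\Gamma/n$. If $\theta>1$, then $|\gamma(A)|\le|A|\le2Jn\le4J\Gamma$, and we take $A^*=A$. Otherwise, let $\bar h=\lfloor\log_2(1/\theta)\rfloor\le J-1$. For $0\le h\le\bar h$, put $p_h=2^h\theta$ and $r_h=2^{-h}\theta$, so that $r_h\le p_h\le1$. Call a link \emph{light} if $\kappa b_v<\theta^2n$, and \emph{heavy} otherwise.

Fix $h$. Give each leaf of $A$ one unit of supply, each light link the capacity $\lfloor b_v/p_h\rfloor$, and each heavy link the capacity $\lfloor b_v/r_h\rfloor$. Suppose that $n$ units can flow to the root. An integral flow then selects a set $A'$ of $n$ leaves such that $(A',p_h,r_h)$ satisfies \eqref{eq:F} on light links and \eqref{eq:S} on heavy links. This triple has value $n\theta=2\Gamma$, which is impossible.

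By the max-flow min-cut theorem, there are a set $E_h\subseteq A$ and a cut for $A\setminus E_h$ such that $|E_h|$ plus the capacity of the cut is at most $n-1$. Let $\mathcal L_h$ and $\mathcal H_h$ be the light and heavy links of this cut. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$,
\[
b(\mathcal L_h)\le2p_hn=2^{2+h}\Gamma,\qquad b(\mathcal H_h)\le2r_hn=2^{2-h}\Gamma .
\]
Let $A^*=A\setminus\bigcup_hE_h$. At most $J(n-1)<|A|/2$ leaves have been removed. Let $A^h$ consist of the leaves of $A^*$ for which $h$ is the least index such that the leaf is below $\mathcal L_h$. Let $A^\infty$ consist of those with no such index.

The set $\mathcal L_h$ is a cut for $A^h$, and for $h\ge1$ so is $\mathcal H_{h-1}$. Apply \eqref{eq:twocuts} to $A^h$ with $\mathcal C=\mathcal L_h$, taking $\mathcal C'=\mathcal H_{h-1}$ if $h\ge1$ and $\mathcal C'=\mathcal L_0$ if $h=0$. In both cases $b(\mathcal C)b(\mathcal C')\le32\Gamma^2$. Since the links of $\mathcal C$ are light,
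\[
|\gamma(A^h)|\le64\sqrt{\log(eN)}\,\bigl(\theta^2n|A^h|+32\Gamma^2\bigr)^{1/2}.
\]
We have $\sum_h\theta^2n|A^h|\le2J\theta^2n^2=8J\Gamma^2$. By Cauchy--Schwarz,
\[
\sum_{h=0}^{\bar h}|\gamma(A^h)|\le64\sqrt{40\log(eN)}\,J\,\Gamma .
\]
Finally, $\mathcal H_{\bar h}$ is a cut for $A^\infty$, and $b(\mathcal H_{\bar h})\le8\theta\Gamma$. So \eqref{eq:onecut} gives $|\gamma(A^\infty)|\le\sqrt{2Jn\cdot8\theta\Gamma}=\sqrt{32J}\,\Gamma$. This proves \eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:flow}]
Let $(A,p,r)$ attain $\Gamma$. Put
\[
n=|A|,\qquad p'=\frac p{24\omega},\qquad r'=\frac r{24\omega},\qquad d=r'n .
\]
It suffices to achieve $N\gen\ge c\,n\sqrt{p'r'}$. A data point is a pair $(x,y)$, where $x$ is a feature and $y$ is an independent uniform sign. A hypothesis maps features to signs, and $\ell(w,(x,y))=(1-w(x)y)/2$. Every hypothesis has population risk $1/2$. By \eqref{eq:holder}, a sum of $t$ independent signs has expected absolute value at least $\sqrt{t/3}$.

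If $d<1$, use a single feature. Each node sends the sum of the labels below it, and the root outputs the sign of the total. Then $N\gen\ge\frac12\sqrt{N/3}$, while $n\sqrt{p'r'}=\sqrt{np'd}\le\sqrt N$. From now on, assume $d\ge1$.

\textbf{Data.} Let $k=\min\{\lfloor d\rfloor,\lfloor\kappa/p'\rfloor\}$ and $q=\lfloor d/k\rfloor$. Then $d/2\le kq\le d$. If $k=\lfloor d\rfloor$ then $q=1$, and otherwise $k\ge\kappa/(2p')$. In both cases,
\begin{equation}
\label{eq:q}
q\le1+2p'r'n/\kappa .
\end{equation}
The features form $k$ blocks of size $q$, plus one extra feature. Let $Q$ give mass $p'/\kappa$ to each block, uniformly within the block, and the remaining mass to the extra feature.

List $A$ in depth-first order and split it into $k$ consecutive groups, each of size at least $\lfloor n/k\rfloor\ge n/(2k)$. Assign one block to each group. For $j\in A$, the feature is uniform on the block of its group with probability $p'$, and in that case we call the point \emph{kept}. Otherwise the feature is drawn from $Q$ conditioned on lying outside that block. Features of leaves outside $A$ have law $Q$. Since $1-p'\le1-p'/\kappa$, all feature laws are at most $\kappa Q$, so the heterogeneity is at most $\kappa$.

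\textbf{Protocol.} Each node merges its own kept points with the lists received from its children. It lists every feature that occurs, together with the sum of its labels, even when that sum is zero. An entry takes $2\omega$ bits. If the list has at most $b_v/(2\omega)$ entries, the node sends it, padded to a fixed length. Otherwise the node \emph{overflows} and sends an empty list. For each feature, the root outputs the sign of the total it has received, with ties resolved as $+1$.

Suppose that $v$ satisfies \eqref{eq:S}. The set $A_v$ is an interval in depth-first order, so it meets at most $2k|A_v|/n+2$ groups. By \eqref{eq:q}, the number of entries is at most
\[
2r'|A_v|+2q\le\frac{b_v}{4\omega}+2\le\frac{b_v}{2\omega},
\]
so $v$ never overflows.

Suppose that $v$ satisfies \eqref{eq:F}. The number of kept points in $A_v$ is binomial with mean at most $b_v/(24\omega)$. It exceeds $b_v/(2\omega)\ge4\omega$ with probability at most $2^{-4\omega}\le(2N)^{-4}$. There are at most $2N$ distinct sets $A_v$, and for each of them only the smallest such budget matters. So the probability that any node overflows is at most $(2N)^{-3}$.

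\textbf{Error.} Let $n_x$ be the number of kept points with feature $x$. Let $n'_x$ be the number of those that contribute to the root's total. The set of contributing points depends only on the features, and all other labels are independent of $W$ given the features. Hence
\[
N\gen\ge\frac1{2\sqrt3}\sum_x\E\sqrt{n'_x}\ge\frac1{2\sqrt3}\Bigl(\sum_x\E\sqrt{n_x}-N(2N)^{-3}\Bigr).
\]
For each of the $kq$ block features, $n_x$ is binomial with mean at least $np'/(2kq)\ge p/(2r)\ge1/2$. So \eqref{eq:holder} applies and gives
\[
\sum_x\E\sqrt{n_x}\ge\sqrt{kq\,np'/6}\ge n\sqrt{p'r'/12}.
\]
Since $n\sqrt{p'r'}\ge d\ge1$ and $N(2N)^{-3}\le1/8<1/\sqrt{12}$, we conclude that $N\gen\ge c\,n\sqrt{p'r'}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regular}]
Let $A$ be the set of all leaves and $g=g_\kappa(\mathcal T)$. If $\beta_*=1$, then $g=1$ and the upper bound is trivial. Otherwise, apply Lemma \ref{lem:cuts} with $\mathcal C$ equal to layer $l$ and $\mathcal C'$ equal to a layer that attains $\beta_*$.

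For the lower bound, take $r=\beta_*/2$ and $p=g^2/(2\beta_*)$. Since $\beta_*^2\le g^2\le\beta_*$, we have $r\le p\le1$. At layer $l$ we have $|A_v|=N/N_l$ and $g^2\le\beta_l\beta_*+\kappa b_l/N$. If $g^2\le2\beta_l\beta_*$, then $p\le\beta_l$, which is \eqref{eq:F}. Otherwise $g^2\le2\kappa b_l/N$, so $prN\le\kappa b_l$. Together with $r\le\beta_l$, this is \eqref{eq:S}. Hence $\Gamma_\kappa\ge Ng/2$, and Theorem \ref{thm:flow} applies.
\end{proof}

\subsection{Hierarchical sampling}

\begin{proof}[Proof of Corollary \ref{cor:hier}]
A bar denotes conditional expectation given the parent's variable. For an internal node $u$, the law $\nu_u$ is the average of $\bar\nu_v$ over its children. This gives the telescoping decomposition of \cite{fts}:
\[
\gen=\sum_{l=1}^L\Delta_l,\qquad\Delta_l=\frac1{N_l}\sum_{v}\E\bigl[\bar\nu_v\ell_W-\nu_v\ell_W\bigr]=\frac\tau{N_l}\sum_v\E\bigl[\bar\nu'_v\ell_W-\nu'_v\ell_W\bigr],
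\]
where $v$ ranges over layer $l$ and $\tau$ is the constant of that layer.

Fix $l$. Given all the variables $\mu$, draw points $Y_v\sim\nu'_v$ independently of each other and of $R$. Then $\E[\nu'_v\ell_W]=\E\ell_W(Y_v)$. Now condition on the layers above $l$. The pairs consisting of $Y_v$ and the subtree of $v$ are independent, and $Y_v$ has law $\bar\nu'_v$. Each subtree can therefore be generated from $Y_v$ and an independent seed, which we include in $R$. A parent that observes $Y_v$ can then simulate all replies of $v$.

Consequently, $W$ is the output of a protocol on $\mathcal T_l$ with independent data $(Y_v)$, and $\Delta_l$ is $\tau$ times its generalization error, averaged over the conditioning. The function $\kappa\mapsto g_\kappa(\mathcal T_l)$ is concave and nondecreasing. Corollary \ref{cor:regular} and Jensen's inequality give $|\Delta_l|\le64\sqrt{\log(eN)}\,\tau_l\,g_{\kappa_l}(\mathcal T_l)$.

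For the converse, take the data $(Y_v)$ and the protocol that give the lower bound for $\mathcal T_l$ and $\kappa_l$. Make the layers above $l$ deterministic, set $\mu_v=Y_v$ at layer $l$, and copy this value to the internal nodes below $v$. Let the first $\lfloor\tau_lN/N_l\rfloor\ge1$ leaves below $v$ equal $Y_v$, and let the others equal a fixed point. Assumption \ref{ass:layers} holds with some $\tau\in[\tau_l/2,\tau_l]$ at layer $l$, and with $\tau=0$ at all other layers. The point $Y_v$ takes at most $2\omega$ bits, so it can be forwarded to the parent of $v$. Running the protocol for $\mathcal T_l$ from there gives $\gen=\Delta_l\ge c\,\tau\,g_{\kappa_l}(\mathcal T_l)/\log(eN)$.
\end{proof}

\section{Computations for the examples}

\begin{proof}[Proof of Remark \ref{rem:log}]
Take $K=m\ge2$ parties, each with $m$ points uniform on $\{1,\dots,m\}$. Each party reports its most frequent symbol, breaking ties uniformly at random. Let $W$ be the set of reported symbols and $\ell(w,z)=\mathbf 1\{z\notin w\}$. Then $\kappa=1$, $b_i=\lceil\log_2m\rceil$ and $D\le m$, so $\sum_ib_i(m+D)=O(m^2\log m)$.

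Let $k$ be the expected largest count of a party, which is $\Omega(\log m/\log\log m)$ \cite{mu}. By symmetry, given all reports, the reported symbol of a party has expected count $k$, and each other symbol has expected count $(m-k)/(m-1)$. The reports are independent and uniform, so $m-\E|W|=m(1-1/m)^m\ge m/4$. Therefore
\[
N\gen=m(k-1)\frac{m-\E|W|}{m-1}\ge\frac{m(k-1)}4=\Omega\Bigl(\frac{m\log m}{\log\log m}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:glm}]
Put $s^2=\sum_{k\ge l}\sigma_k^2$ and $t^2=\sum_{k<l}\sigma_k^2$. At layer $l$ we have $\bar\nu_v=\mathcal N(\mu_{\pa(v)},s^2)$. Between the smallest and the largest mean, the maximum of these densities is at most $1/(2s)$. Outside this interval it integrates to $1$. The $N_{l-1}$ means are Gaussian with a common mean and variance $t^2$, so the interval has expected length at most $2t\sqrt{2\log N_{l-1}}$. This proves the claim.
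\end{proof}

\section{Differential Privacy Bound}

\begin{proof}[Proof of Corollary \ref{cor:privacy}]
Given $R$, the messages $Y_1,\dots,Y_K$ are independent. Two laws whose likelihood ratio lies in $[e^{-\epsilon},e^\epsilon]$ have relative entropy at most $\epsilon(e^\epsilon-1)$ \cite{drv}. The chain rule, independence and convexity of relative entropy give
\[
D=I(W;Y_{1:K}\mid R)\le\sum_{i=1}^KI\bigl(W;Y_i\bigm|(Y_{i'})_{i'\ne i},R\bigr)\le K\epsilon(e^\epsilon-1)\le2K\epsilon^2 .
\]
Substituting this into \eqref{eq:productsym}, with $N=Km$, completes the proof.
\end{proof}

\end{document}
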